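# Tail Bounds and Their Limits for the (1+1) EA on Monotone Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehre and Witt used drift analysis to show that the (1+1) EA with mutation rate $1/n$ optimizes every linear function with non-zero weights in time $en\ln n\pm O(n)$, with exponentially decaying tails. We determine how far this result extends among strictly monotone functions, in terms of a bound $D$ on the average degree of the variable interaction graph. For $2\le D\le n^{1/5}$, the optimization time is $en\ln n\pm O(n\log D)$, again with exponential tails. Our main result is a matching construction. For every sufficiently large $D$ in this range, there is a strictly monotone *quadratic* function whose optimization time falls, with probability at least $0.49$ each, into two ranges that are $\Omega(n\log D)$ apart. Thus a window of width $O(n)$ suffices for the whole class if and only if $D$ is bounded. For $D=n^{1/5}$, not even the leading term need be concentrated. Finally, on every scale strictly between $n$ and $n\log D$, the possible limit laws of the deviation from $en\ln n$ are exactly the distributions on $[0,\infty)$.

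## 1 Introduction

The basic quantity in the theory of randomized search heuristics is the optimization time, the number of steps until an optimum is found. Its expectation describes a single run only if the distribution is concentrated. It is therefore natural to ask which properties of a problem guarantee concentration.

For the (1+1) EA on linear functions, the picture is very precise. Droste, Jansen and Wegener [1] proved that the expected time is $O(n\log n)$. Multiplicative drift [2, 3] gave shorter proofs and upper tail bounds, and Witt [4] obtained the bound $en\ln n+O(n)$. Lehre and Witt [5] added a lower tail bound as an application of their general drift theorem. They concluded that, on every linear function with non-zero weights, a deviation of order $rn$ from $en\ln n$ has probability exponentially small in $r$. The width $n$ cannot be reduced, since Hwang et al. [6] found a Gumbel limit on this scale for OneMax. What might still be enlarged is the class of functions.

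Local optima are an obvious obstacle, and they already occur for squares of linear functions [7]. The natural class to consider is therefore that of strictly monotone functions, where changing a zero into a one always helps. These functions can take exponential time at mutation rate $c/n$ for a large constant $c$ [8, 9]. At the standard rate $1/n$, Jansen [10] proved the bound $O(n^{3/2})$, which Lengler, Martinsson and Steger [11] improved to $O(n\log^2 n)$. Further bounds are known for separable functions [12] and for sums of two transformed linear functions [13]. These results concern orders of magnitude and do not decide whether concentration extends beyond the linear case.

We answer this question at mutation rate $1/n$ in terms of the *interaction graph*, which joins two variables if they occur in a common monomial. Suppose that its average degree is at most $D$, where $D$ lies between a large constant and $n^{1/5}$. Over all such strictly monotone functions, we show that the largest expected optimization time is
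$$en\ln n+\Theta(n\log D),$$
and that the largest standard deviation is $\Theta(n\log D)$.

The upper bound extends the concentration around $en\ln n$ to a large non-linear class. For example, the window has width $O(n)$ for every strictly monotone sum of $O(n)$ arbitrarily overlapping terms with $O(1)$ variables each. The best published bound we know for this class is the $O(n\log^2 n)$ of [11].

Our main contribution is the lower bound, which needs only explicit polynomials of degree two. For $D=n^{1/5}$, it gives a strictly monotone quadratic function with expected time at least $(e+\Omega(1))n\ln n$ and with standard deviation of the same order as the mean. We know of no earlier static monotone function shown to have either property at rate $1/n$. The same construction produces every limit law on $[0,\infty)$ on all scales strictly between $n$ and $n\log D$. On these scales, the lower tail bound of Lehre and Witt is the only constraint on the limit law.

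Several ideas come from earlier work. Slowing down the algorithm by moving a set of heavy bits is the mechanism of [8, 9], and it also appears for linear functions with redrawn weights [14]. We realize it with a fixed sparse quadratic function, which in addition makes a random choice and stores it. Our upper bound uses a potential of the kind introduced in [4] and a version of the backward counting argument of [11].

Section 2 fixes notation and recalls the lower tail bound. Section 3 proves the upper tail bound. Section 4 presents the construction and its consequences, and Section 5 lists open questions.

## 2 Preliminaries

We identify a search point $x\in\{0,1\}^n$ with the set $Z\subseteq[n]$ of its zeros. Maximizing $f$ is the same as minimizing the *cost* $F(Z):=f(1^n)-f(x)$. The function is *monotone* if $F(Z)<F(Z')$ whenever $Z\subsetneq Z'$. Monotonicity is always meant in this strict sense.

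> **Algorithm 1: (1+1) EA**
>
> Choose $Z_0\subseteq[n]$ uniformly at random. For $t=0,1,2,\dots$:
> 1. Draw a *mask* $M\subseteq[n]$ that contains each position independently with probability $1/n$.
> 2. Set $Z_{t+1}:=Z_t\triangle M$ if $F(Z_t\triangle M)\le F(Z_t)$, and $Z_{t+1}:=Z_t$ otherwise.

Let $k_t:=|Z_t|$. The optimization time on a monotone function is $T:=\min\{t\mid k_t=0\}$. We write $E_t$ for the expectation given the history up to time $t$, and $\Delta X_t:=X_{t+1}-X_t$. For an event $\mathcal A$, we put $E(X;\mathcal A):=E(X\mathbf 1_{\mathcal A})$. We omit the index $t$ when it is clear. Implicit constants are absolute unless stated otherwise, and $n$ is assumed to be sufficiently large.

The cost has a unique expansion $F(Z)=\sum_{P\subseteq Z}\hat F(P)$. The function is *quadratic* if $\hat F(P)=0$ for $|P|>2$. Its *interaction graph* joins $i\ne j$ if $\hat F(P)\neq0$ for some $P\supseteq\{i,j\}$. The multilinear expansion of $f$ in $x$ gives the same degree and the same graph. We denote by $\mathcal M(n,D)$ the class of monotone functions whose interaction graph has average degree at most $D$.

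Three elementary facts are used throughout.

- On a monotone function, the state changes only if the mask contains a zero. This has probability at most $k_t/n$.
- The mask consisting of one given zero is always accepted. It has probability $\delta:=\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$.
- Conditioned on $M$ containing up to three given positions, every fixed exponential moment of $|M|$ is $O(1)$.

The lower tail needs no new work. Lehre and Witt prove the following bound for OneMax [5, Section 4.1]. It transfers because OneMax has the stochastically smallest optimization time among all functions with a unique optimum [4, Theorem 6.2].

**Theorem 1 ([4, 5]).** *There is a constant $c_0$ such that, on every function with a unique optimum and for all $r\ge0$,*
$$\Pr(T<en\ln n-c_0n-ren)\le e^{-r/2}.$$

## 3 General Upper Tail Bound

**Theorem 2.** *There is a constant $C$ such that the following holds for all large $n$. If $2\le D\le n^{1/5}$ and $f\in\mathcal M(n,D)$, then, from every initial search point and for all $r\ge0$,*
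$$\Pr(T>en\ln n+Cn\ln D+ren)\le e^{-r/2}.$$
*For $r\le\ln n$, the probability is at most $e^{-r}$.*

We first show that the density of zeros decays exponentially at some small rate. Once it is below $1/D$, the function behaves almost like a linear one, and a time-dependent potential gives the exact rate.

**Lemma 3.** *There is a constant $0<\kappa\le1/100$ with the following property. Let*
$$\sigma_t:=2(1-\kappa/n)^t,\qquad \tau:=\min\{t\mid k_t>\sigma_tn\},\qquad t_1:=\lfloor n\ln n/(2\kappa)\rfloor .$$
*Then $\Pr(\tau\le t_1)\le e^{-\Omega(n^{1/4})}$ for every monotone function and every initial search point.*

*Proof.* Note that $\sigma_tn\ge\sqrt n$ for $t\le t_1$. The first two steps hold for any $\kappa\le1/100$.

**Step 1: the zeros are spread out.** Let $q_t:=12\sigma_t$. We show by induction that
$$\Pr(P\subseteq Z_t,\ \tau>t)\le q_t^{|P|}\quad\text{for all }P\subseteq[n].\tag{1}$$
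This is trivial for $t=0$. In the step to $t+1$, we may assume $1\le s:=|P|\le\sigma_tn$.

Suppose that $\tau>t$. If $P\subseteq Z_t$, then $P\subseteq Z_{t+1}$ has probability at most $1-s\delta$. If exactly $j\ge1$ elements of $P$ are missing from $Z_t$, the mask must contain all of them and some zero. This has probability at most $\sigma_tn^{-j}$. The probability in (1) at time $t+1$ is therefore at most
$$q_t^s\Big(1-s\delta+\sigma_t\big((1+\tfrac1{q_tn})^s-1\big)\Big)\le q_t^s\Big(1-\frac s{en}+\frac s{6n}\Big)\le q_{t+1}^s .$$
Here we used $e^x-1\le2x$ on $[0,1]$ and Bernoulli's inequality.

**Step 2: few swaps lead to steep states.** A *swap* exchanges one zero and one one. Let $\gamma>0$ be a constant to be fixed shortly. Call $Z$ *steep* if $1\le|Z|\le n/2$ and at most $\gamma|Z|n$ swaps lead from $Z$ to a state of cost at least $F(Z)$. Let $B_t$ count the accepted swaps into steep states during the first $t$ steps.

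Fix a time $u$ and put $q:=q_u\le24$. We claim that, for $t\ge u$ and all $Z$,
$$E\big(\gamma^{-(B_t-B_u)};\,Z_t=Z,\ \tau>t\big)\le(1+C_0\sigma_u)^{t-u}q^{|Z|},\tag{2}$$
where $C_0$ depends on neither $\gamma$ nor $\kappa$. For $t=u$, this follows from (1).

For the induction step, fix $Z$ with $|Z|\le\sigma_un$. We sum $q^{|Z'|}$ times the transition probability over all predecessors $Z'$ of $Z$. The predecessor $Z'=Z$ contributes at most $q^{|Z|}$. Every other predecessor arises by deleting a subset of $Z$ and adding a non-empty set disjoint from $Z$. Together these contribute at most
$$q^{|Z|}\big(1+\tfrac1{qn}\big)^{|Z|}\big((1+\tfrac qn)^n-1\big)\le q^{|Z|}e(e^q-1)=O(\sigma_u)\,q^{|Z|}.$$
The additional factor $1/\gamma$ occurs only for swaps into a steep $Z$. Such a predecessor has cost at least $F(Z)$, so there are at most $\gamma|Z|n$ of them. Including the factor, they contribute at most
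$$\gamma^{-1}\cdot\gamma|Z|n\cdot n^{-2}q^{|Z|}\le\sigma_uq^{|Z|}.$$
This proves (2).

Summing over $Z$ gives $E(\gamma^{-(B_t-B_u)};\tau>t)\le e^{(C_0+12)\sigma_un}$ for $u\le t\le u+n$. With $\gamma:=e^{-24(C_0+13)}$, Markov's inequality yields
$$\Pr(B_t-B_u\ge\sigma_un/24,\ \tau>t)\le e^{-\sigma_un}\qquad(u\le t\le u+n).\tag{3}$$

**Step 3: drift.** Let the mask contain $M_0$ zeros and $M_1$ ones. Monotonicity implies $\Delta k\le M_0(M_1-1)$. This inequality has slack $1$ if $M_0=1$, $M_1=2$ and the mask is rejected. Since $M_0$ and $M_1$ are independent,
$$E_t\Delta k\le-(k/n)^2-\Pr(M_0=1,\ M_1=2,\ \text{rejection}\mid Z_t)\le0.\tag{4}$$

Put $\eta:=\gamma/24$. Suppose that $Z_t$ is not steep and $1\le k\le n/2$. Then more than $\gamma kn$ swaps fail to decrease the cost. Adding any further one-bit to such a swap gives a rejected mask, and each mask arises at most twice in this way. The probability in (4) is thus at least $\gamma kn(n/2-1)/(2en^3)\ge2\eta k/n$. Hence $E_t\Delta k\le-2\eta k/n$. By (4), the same bound holds for $k>n/2$.

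If $Z_t$ is steep, an accepted swap has probability at least $(1/2-\gamma)kn/(en^2)\ge k/(6n)$. Every such swap lowers
$$Y_t:=k_t+\eta\mathbf 1\{Z_t\text{ is steep}\}-\eta B_t$$
by $\eta$. In a steep state, the last two terms of $Y$ cannot increase. In any other state, their expected increase is at most $\eta k/n$. So in all states
$$E_t\Delta Y\le-\eta k_t/(6n).\tag{5}$$

**Step 4: conclusion.** Set $\kappa:=\eta/25$. We have $\tau>n$ because $\sigma_n>1$. Fix $0\le u\le t_1-n$ and let $\ell:=\sigma_un\ge\sqrt n$.

For $X\in\{k,Y\}$, we have $|\Delta X|\le2|M|$, and $\Delta X=0$ unless $M$ contains a zero. For $u\le t<\tau$ and $|\theta|\le1$, it follows that
$$E_te^{\theta(\Delta X-E_t\Delta X)}\le e^{O(\theta^2\ell/n)}.$$
Consider the two martingales with increments $\Delta X-E_t\Delta X$, started at time $u$ and stopped at $\tau$. Apply the maximal inequality with $|\theta|$ a small multiple of $\ell^{-1/4}$. Except with probability $e^{-\Omega(\sqrt\ell)}$, both stay within $\pm\ell^{3/4}$ until time $u+n$.

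Assume this, assume that the event in (3) fails for $t=u+n-1$, and suppose that $\tau=u+n$. Then $k_{u+n}>(1-\kappa)\ell$. By (4), we have $k_t\ge k_{u+n}-2\ell^{3/4}\ge\ell/2$ throughout $[u,u+n]$. Now (5) gives
$$k_{u+n}\le\ell-\frac{\eta\ell}{12}+\frac{\eta\ell}{24}+O(\ell^{3/4})<(1-\kappa)\ell,$$
a contradiction. A union bound over $u$ finishes the proof. ∎

The next lemma treats the linear part of the function. Its potential depends only on the ranks of the weights, like the one in [4, Section 5], but has a larger base. For a vector $w$, we write $w(P):=\sum_{j\in P}w_j$.

**Lemma 4.** *Let $w_1,\dots,w_n>0$, let $r_i:=|\{j\mid w_j<w_i\}|$, and let $\phi_i:=\exp(er_i/n)\in[1,e^e]$. Then, for every $i$,*
$$E\big(\phi(M\setminus\{i\})-\phi_i\,;\ i\in M,\ w(M\setminus\{i\})\le w_i\big)\le-\delta\phi_i .$$

*Proof.* Let $J:=\{j\mid w_j<w_i\}$. The mask $\{i\}$ contributes $-\delta\phi_i$. The masks of size two contribute at most
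$$-\frac1{en^2}\sum_{j\in J}(\phi_i-\phi_j)\le-\frac1{n^3}\sum_{j\in J}(r_i-r_j)\phi_j .$$
For a larger mask in the event, the set $P:=M\setminus\{i\}$ lies in $J$. Hence
$$\phi(P)-\phi_i\le\phi(P)-\max_{j\in P}\phi_j\le\sum_{\{j,l\}\subseteq P}\min\{\phi_j,\phi_l\}.$$
For $j\in J$, exactly $r_i-r_j$ indices $l\in J$ satisfy $w_l\ge w_j$. The larger masks therefore contribute at most $n^{-3}\sum_{j\in J}(r_i-r_j)\phi_j$. Adding the three contributions proves the claim. ∎

*Proof of Theorem 2.* Apply Lemma 4 with $w_i:=F(\{i\})$, and let $\Phi_t:=\phi(Z_t)\ge k_t$. Let $I_t$ be the number of edges of the interaction graph inside $Z_t$, and let $V_t$ be the sum of the degrees of the vertices in $Z_t$. Assume $t<\min\{\tau,t_1\}$, so that both $k/n$ and $1/n$ are at most $\sigma_t$.

We compare $\Delta\Phi$ with
$$\Gamma:=\sum_{i\in M\cap Z_t}\big(\phi(M\setminus\{i\})-\phi_i\big)\mathbf 1\{w(M\setminus\{i\})\le w_i\}.$$
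Lemma 4 gives $E_t\Gamma\le-\delta\Phi$. If $M$ contains no zero, then $\Delta\Phi=\Gamma=0$. If $M\cap Z_t=\{i\}$ and no edge joins $M$ to $M\cup Z_t$, then the mask changes the cost by $w(M\setminus\{i\})-w_i$, and again $\Delta\Phi=\Gamma$.

Every other mask contains one of the following:

- two zeros;
- a zero with a neighbour in $Z_t$;
- a zero, and a one with a neighbour in $Z_t$;
- a zero and two adjacent ones.

The union bounds for these four cases are $k^2/n^2$, $2I/n$, $kV/n^2$ and $kD/n^2$. Since $|\Delta\Phi-\Gamma|=O(|M|^2)$, there is a constant $C_1$ such that
$$E_t\Delta\Phi\le-\delta\Phi+\frac{C_1}n\big(I+\sigma_tV+D\sigma_t\Phi\big).$$
Single-bit masks remove zeros, and new zeros appear only if the mask also contains an old one. Therefore
$$E_t\Delta I\le-2\delta I+\frac kn\cdot\frac{V+D}n\le-2\delta I+\frac{\sigma_tV+D\sigma_t\Phi}n,\qquad E_t\Delta V\le-\delta V+\frac{D\Phi}n .$$

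Define
$$W_t:=\Phi_t+\alpha I_t+\beta\sigma_tV_t,\qquad \alpha:=eC_1,\qquad\beta:=2(C_1+\alpha)/\kappa .$$
The surplus drift $\alpha\delta I$ cancels the error $C_1I/n$. The decrease from $\sigma_t$ to $\sigma_{t+1}$ gains at least $\beta\kappa\sigma_tV/(2n)$, which cancels both errors involving $V$. Hence, with $C_2:=C_1+\alpha+\beta$,
$$E_tW_{t+1}\le\big(1-\delta+C_2D\sigma_t/n\big)W_t .$$

Let $t_0:=\lceil(n/\kappa)\ln(2D)\rceil$. Then $\sum_{t\ge t_0}D\sigma_t/n\le1/\kappa$, and $W_{t_0}=O(Dn)$. For $t_0\le t\le t_1$, we obtain
$$E(W_t;\tau>t)=O(Dn)\,e^{-(t-t_0)/(en)}.$$
We have $W_t\ge1$ whenever $T>t$. Together with Lemma 3, this gives a constant $C_3$ such that, for all real $0\le t\le t_1$,
$$\Pr(T>t)\le e^{-(t-t_2)/(en)},\qquad t_2:=t_0+en\ln(C_3Dn)=en\ln n+O(n\ln D).$$
The failure probability of Lemma 3 has been absorbed, as the right-hand side is at least $n^{-O(1)}$.

From $D\le n^{1/5}$ and $\kappa\le1/100$ we get $t_2\le t_1/2$. This proves the claim for $r\le\ln n$. It also gives $\Pr(T>t_1)\le e^{-t_1/(2en)}$ from every initial point. For $t=jt_1+u$ with $0\le u<t_1$, the Markov property yields
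$$\Pr(T>t)\le e^{-jt_1/(2en)}\min\{1,e^{-(u-t_2)/(en)}\}\le e^{-(t-t_2)/(2en)}.\qquad∎$$

## 4 Limits of the Tail Bounds

The term $n\ln D$ in Theorem 2 is necessary, and it cannot be avoided by centring the distribution elsewhere.

**Theorem 5.** *There are positive constants $c_1,c_2,D_0$ such that, whenever $D_0\le D\le n^{1/5}$, some quadratic function in $\mathcal M(n,D)$ satisfies*
$$\Pr(T\le en\ln n+c_1n)\ge0.49\qquad\text{and}\qquad\Pr(T\ge en\ln n+c_2n\ln D)\ge0.49 .$$

**Corollary 6.** *For a sufficiently large constant $D_0$ and $D_0\le D\le n^{1/5}$,*
$$\max_{f\in\mathcal M(n,D)}E(T)=en\ln n+\Theta(n\log D),\qquad\max_{f\in\mathcal M(n,D)}\sqrt{\operatorname{Var}(T)}=\Theta(n\log D).$$
*Both statements remain true if $f$ is required to be quadratic.*

*Proof.* The upper bounds follow by integrating the tails in Theorems 1 and 2. The lower bounds follow from Theorem 5. For the expectation, we also use that the negative part of $T-en\ln n$ has mean $O(n)$ by Theorem 1. ∎

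On smaller scales, the shape of the distribution can be prescribed.

**Theorem 7.** *Let $D=D(n)\le n^{1/5}$, and let $s_n\to\infty$ with $s_n=o(\log D)$ and $D\to\infty$. For a probability distribution $\mu$ on $\mathbb R$, the following are equivalent.*

*(i) There are quadratic functions $f_n\in\mathcal M(n,D)$ for which $(T-en\ln n)/(ns_n)$ converges in distribution to $\mu$.*

*(ii) $\mu([0,\infty))=1$.*

### 4.1 The Construction

The idea is to split almost all bits into two halves $A$ and $B$. If $A$ is much heavier than $B$, a zero in $A$ can be traded for any non-empty set of zeros in $B$. The mean size of that set is asymptotically
$$\rho:=\frac{1}{2(1-e^{-1/2})}\approx1.27 .$$
So if the halves exchange roles after a long period, the number of zeros gains a factor of about $\rho$ over its normal decay. This delays the algorithm by about $en\ln\rho$ steps. A small set of control bits selects one of $m$ programmes at random, and the programme determines the number of exchanges.

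Let $D\le n^{1/5}$ be large and put $S:=\lfloor(D/4)^{1/4}\rfloor$. The parameters are integers $m\ge1$ and $N,R\ge2$ with
$$mR^{2N}\le S,$$
together with integers $N_1,\dots,N_m\in[0,N-1]$. We partition the positions as follows.

- The *timer* $K$ has $S^4$ bits. Its number of zeros is $u_0$.
- For each *colour* $i\in[m]$ and each $j\in[N]$, the *block* $U_{i,j}$ has $S^2R^{2(j-1)}$ bits, of which $u_{i,j}$ are zeros. Colour $i$ is *present* if $u_i:=\sum_ju_{i,j}>0$. The union $U$ of all blocks has at most $S^3$ bits.
- The remaining bits form the *payload*. It is split into sets $A$ and $B$ whose sizes differ by at most one. They contain $a$ and $b$ zeros, and $z:=a+b$.

The bits of $K\cup U$ are the *control bits*. Their number is $h\le2S^4\le D/2$.

For each colour $i$, choose a sequence of linear forms $L_{i,1},\dots,L_{i,N}\in\{na+b,\ a+nb\}$ that changes exactly $N_i$ times. We define $F$ as the integer whose digits in base $n^3$, starting with the most significant one, are
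$$u_0,\quad\sum_{1\le i<i'\le m}u_iu_{i'},\quad u_0z,\quad\sum_{i=1}^mu_i,\quad\sum_{i=1}^mu_{i,1}L_{i,1},\ \dots,\ \sum_{i=1}^mu_{i,N}L_{i,N},\quad z.\tag{6}$$
All entries are smaller than $n^3$, so the algorithm compares these lists lexicographically.

The cost is quadratic with non-negative coefficients, and every linear coefficient is positive. Every edge of its interaction graph contains a control bit, so the average degree is at most $2h\le D$. Hence $f=-F$ belongs to $\mathcal M(n,D)$.

From now on, $o(1)$ refers to $D\to\infty$ and is uniform in $n\ge D^5$ and in the other parameters.

**Proposition 8.** *There are an absolute constant $C_4$, an event $\mathcal G$ of probability $1-o(1)$, and a random colour $i^*$ such that, for every $i\in[m]$, we have $\Pr(\mathcal G,\ i^*=i)=1/m-o(1)$ and*
$$E\Big(\Big|\frac T{en}-\ln n-N_i\ln\rho\Big|\,;\ \mathcal G,\ i^*=i\Big)\le C_4\big(1+NR^{-1/10}\big).$$
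*If $N_i=0$, the right-hand side can be replaced by $C_4$.*

### 4.2 Analysis of the Construction

Let $t^*:=\lceil8n\ln S\rceil$. We analyze a modified process that rejects every mask with two or more control bits. Such a mask occurs before time $t^*$ with probability at most $t^*h^2/n^2=o(1)$. Once all control bits are ones, the original process rejects these masks too. Lemma 10 will show that this state is reached by time $t^*$ with probability $1-o(1)$. The two processes then agree forever with probability $1-o(1)$, so it suffices to prove Proposition 8 for the modified one.

We say that the process is in *Stage 1* if $u_0>0$, in *Stage 2* if $u_0=0$ and some colour is present, and in *Stage 3* otherwise. Let $\tau_K$ be the first time with $u_0=0$. If only colour $i$ is present in Stage 2, and $j$ is minimal with $u_{i,j}>0$, then the process is in *phase $j$*. The following rules can be read off from (6).

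**(R1)** A mask whose only control bit lies in $K$ is accepted if and only if that bit is a zero. The same holds for a bit of $U$, provided that $u_0=0$ or at least two colours are present.

**(R2)** Once at most one colour is present, this remains true.

**(R3)** In Stages 1 and 3, a mask without control bits is accepted if it decreases $z$ and rejected if it increases $z$. In phase $j$, it is accepted if and only if it does not increase $L_{i,j}$.

We say that a *failure* occurs at time $t$ in either of two cases.

**(F1)** Some control bit is a zero, and either $t\ge t^*$ or $z\notin[\sqrt n,\sigma_tn]$.

**(F2)** We have $t=\tau_K$, and either several colours are present or $\sum_iu_{i,1}<R$.

Let $\nu$ be the first time at which $z=0$ or a failure occurs. If there is no failure, then $\nu=T$.

For $t<\nu$, define $X$ and $y$ by the following table, and put $G:=\ln(1+X)$.

| State | $X$ | $y$ |
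|---|---|---|
| Stage 1 or 3 | $a+b$ | $0$ |
| phase with form $na+b$ | $\rho a+b$ | $\rho a/(1+X)$ |
| phase with form $a+nb$ | $a+\rho b$ | $\rho b/(1+X)$ |

Thus $y$ measures the share of the heavy half. Let $G_t^+$ and $y_t^+$ be the values obtained by inserting $(a_{t+1},b_{t+1})$ into the formulas valid at time $t$. Let $\chi_t$ be $1$ in Stages 1 and 2 and $0$ in Stage 3, and set
$$\varepsilon_t:=\frac{z+h}{n^2}+\frac{1+h\chi_t}{nz},\qquad\lambda:=e^{-1/2}-e^{-1}>\frac15 .$$

**Lemma 9.** *We have $E\sum_{t<\nu}\varepsilon_t=O(1)$. Moreover, for $t<\nu$,*
$$E_t(G_t^+-G_t)=-\frac1{en}+O(\varepsilon_t),\qquad E_t\big((G_t^+-G_t)^2\big)=O(\varepsilon_t),\qquad E_t(y_t^+-y_t)=-\frac{\lambda y_t}n+O(\varepsilon_t).$$

*Proof.* In Stages 1 and 2, the absence of (F1) bounds the sum of the $\varepsilon_t$ by
$$\sum_t\sigma_t/n+O(t^*h/n^{3/2})=O(1).$$
In Stage 3, the value $z$ never increases and is left after at most $en/z$ steps in expectation. This stage contributes at most
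$$\sum_{z=1}^n\frac{en}z\Big(\frac{z+h}{n^2}+\frac1{nz}\Big)=O(1).$$

Let $d:=|\Delta a|+|\Delta b|\le|M|$. It vanishes unless the mask contains a payload zero, or contains a control bit while $\chi_t=1$. Hence $E_td^3=O((z+h\chi_t)/n)$. Masks with a control bit or with two payload zeros contribute $O(h\chi_t/n+z^2/n^2)=O(z\varepsilon_t)$ to $E_td$. It remains to consider masks with exactly one payload zero and no control bit.

**Case 1: Stage 1 or 3.** Such a mask changes $z$ only if it has size one. So $E_t\Delta z=-z/(en)+O(z\varepsilon_t)$.

**Case 2: a phase,** by symmetry with form $na+b$. If the flipped zero lies in $B$, then $(a,b)$ changes only if no other bit flips. If it lies in $A$, then $(a,b)$ changes exactly when no one-bit of $A$ flips. The masks of the latter kind have total probability
$$\frac an\Big(1-\frac1n\Big)^{|A|+h+b-1}=\frac an\Big(e^{-1/2}+O\Big(\frac{z+h}n\Big)\Big).$$
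On average they create $(|B|-b)/n=1/2+O((z+h)/n)$ zeros in $B$. Therefore
$$E_t\Delta a=-\frac{a}{\sqrt e\,n}+O(z\varepsilon_t),\qquad E_t\Delta b=\frac{a}{2\sqrt e\,n}-\frac b{en}+O(z\varepsilon_t).$$
By the choice of $\rho$, this gives $E_t(\rho\Delta a+\Delta b)=-X/(en)+O(z\varepsilon_t)$.

Now expand $G$ and $y$ to first order in $(a,b)$. The linear terms give the stated drifts. If $d\le z/2$, both remainders and $(G^+-G)^2$ are $O(d^2/z^2)$, because the first derivatives are $O(1/z)$ and the second derivatives are $O(1/z^2)$. If $d>z/2$, these quantities are $O(d)=O(d^3/z^2)$. Their expectations are thus $O(E_td^3/z^2)=O(\varepsilon_t)$. ∎

Define
$$\xi_t:=\sum_{s<\min\{t,\nu\}}\Big(G_s^+-G_s+\frac1{en}\Big).$$
By Lemma 9, its predictable part has expected total variation $O(1)$, and its martingale part has second moment $O(1)$. Doob's inequality gives
$$E\sup_t|\xi_t|=O(1).\tag{7}$$

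The next lemma shows that Stage 1 eliminates all colours but one and then refills the first block of that colour.

**Lemma 10.** *With probability $1-o(1)$, no failure occurs.*

*Proof.* We begin with (F1). In each step, a given control bit is the only control bit in the mask with probability $(1-o(1))/n$. By (R1), (R2) and union bounds, the following statements hold with probability $1-o(1)$:

- We have $\tau_K\le4.1n\ln S$.
- At most one colour is present from time $3.5n\ln S$ on.
- Stage 3 has begun by time $\tau_K+3.5n\ln S<t^*$.

The number of payload bits that start as zeros and occur in no mask before $t^*$ is binomial with mean $(1-o(1))nS^{-8}/2\ge n^{0.6}/3$. Together with Lemma 3 and the coupling to the original process, this shows that $\sqrt n\le z_t\le\sigma_tn$ for all $t\le t^*$ with probability $1-o(1)$. So (F1) has probability $o(1)$.

We turn to (F2). Counting untouched zeros of $K$ in the same way shows that $\tau_K>3.6n\ln S$ with probability $1-o(1)$. In the absence of (F1), we have
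$$\ln(1+z_t)=G_0-\frac t{en}+\xi_t\qquad(t<\tau_K).$$
Here $G_0\ge\ln n-2$ with probability $1-o(1)$, and $4.1/e<1.51$. By (7), it follows that $z_t\ge nS^{-1.6}$ throughout Stage 1 with probability $1-o(1)$.

Let $\mathcal E_t$ be the event that, at time $t$, we have $u_0>0$, at most one colour is present, and $z\ge nS^{-1.6}$. We have shown that $\mathcal E_{\tau_K-1}$ holds with probability $1-o(1)$.

Put $v:=\sum_iu_{i,1}$ and $\psi:=\max\{R-v,0\}$. In any step, $\psi$ increases by at most one, and it does so with probability at most $R/n$. On $\mathcal E_t\cap\{v_t<R\}$, choose $i$ such that no other colour is present. A mask consisting of one payload zero and one one-bit of $U_{i,1}$ preserves the first two digits of (6) and lowers the third. So $\psi$ decreases with probability at least
$$\frac{z(S^2-R)}{en^2}\ge\frac{S^{0.4}}{3n}.$$
Summing the drift of $\psi\in[0,R]$ and using $R\le S^{1/4}$, we get
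$$\frac1n\sum_{t\le4.1n\ln S}\Pr(\mathcal E_t,\ v_t<R)=O(RS^{-0.4}\ln S)=o(1).$$
Given any history up to a time $t$ in Stage 1, the event $\tau_K=t+1$ has probability at most $1/n$, and that step leaves $U$ unchanged. Hence (F2) has probability $o(1)$. ∎

Next we record a symmetry. In Stage 1, a mask with one control bit changes the first or the fourth digit of (6), so the first four digits decide whether it is accepted. Together with (R3), this shows that $(Z_t\cap(K\cup U),z_t)$ is a Markov chain up to time $\tau_K$. Its initial law and its transitions are invariant under all permutations of $U$ that map colour classes to colour classes. Consequently,
$$\text{the law of }Z_{\tau_K}\cap U\text{ is invariant under these permutations.}\tag{8}$$
If exactly one colour is present at time $\tau_K$, we call it $i^*$. By (8) and Lemma 10, each colour is obtained with probability $1/m-o(1)$.

It remains to show that few phases are skipped, and that few zeros are left in the heavy half when a phase ends. Let $\Sigma$ be the sum of $y_t^+$ over all times $t<\nu$ at which the next step ends a phase.

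**Lemma 11.** *There is a random variable $Q\ge0$ with $E(Q)\le N/R$ such that, in a run without failure, at most $Q$ of the $N$ phases are skipped. Moreover, $E(\Sigma)\le2NR^{-1/10}+O(1)$.*

*Proof.* Condition on $i^*=i$ and list the bits of colour $i$ as follows. First come the bits that are ones at time $\tau_K$, in random order. Then come the zeros, in the order of their later removal. By (8) and (R1), this list is a uniformly random permutation.

Call $j$ *short* if the last $R$ entries of the list that belong to $U_{i,1}\cup\dots\cup U_{i,j}$ are not all in $U_{i,j}$. The blocks before $U_{i,j}$ make up at most a fraction $R^{-2}$ of this union. So $j$ is short with probability at most $1/R$. Let $Q$ be the number of short indices, with $Q:=0$ if $i^*$ is undefined.

Suppose that (F2) does not occur and that $j$ is not short. Since $U_{i,1}$ has at least $R$ zeros at time $\tau_K$, those last $R$ entries are zeros. They outlive all zeros of the earlier blocks. Hence phase $j$ takes place and starts with $u_{i,j}\ge R$.

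For the second claim, consider a time $t<\nu$ in phase $j$. Write $u:=u_{i^*,j}$ and $g:=\max\{u,1\}^{-1/10}$. The value $g$ changes only if $u\ge2$ and one of these $u$ zeros is removed. This has probability at most $u/n$, and it increases $g$ by at most $g/(10(u-1))\le g/(5u)$. The event is independent of the payload part of the mask, so conditioned on it, $|y_t^+-y_t|$ has mean $O(1/z)$. Lemma 9 now gives
$$E_t(y_t^+g_{t+1}-y_tg_t)\le-\Big(\lambda-\frac15\Big)\frac{y_tg_t}n+O(\varepsilon_t)\le O(\varepsilon_t).$$

Sum these increments over the times $t<\nu$ in phase $j$. The sum telescopes. Its final term $y_t^+g_{t+1}$ is non-negative, and it equals $y_t^+$ if the phase ends. Its initial term $y_tg_t$ is at most $1$, and at most $R^{-1/10}$ if $j$ is not short. Summing over $j$ and taking expectations yields $E(\Sigma)\le NR^{-1/10}+E(Q)+O(1)$. ∎

*Proof of Proposition 8.* Let $\mathcal G$ be the event that no failure occurs and $|G_0-\ln n|\le2$. By Lemma 10, it has probability $1-o(1)$. On $\mathcal G$, we have $\nu=T$ and $G_{T-1}^+=0$. Telescoping gives
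$$\frac T{en}=G_0+\xi_T+\sum_{t<T-1}(G_{t+1}-G_t^+).$$
A summand is non-zero only when the formula for $X$ changes. The beginning and the end of Stage 2 contribute at most $\ln\rho$ each in absolute value. A change from $na+b$ to $a+nb$ contributes
$$\ln\frac{1+a+\rho b}{1+\rho a+b}=\ln\Big(\rho-\frac{\rho-1+(\rho^2-1)a}{1+\rho a+b}\Big)=\ln\rho+O(y_t^++n^{-1/2}).$$
Here $a$ and $b$ are taken at time $t+1$, and we used that $z\ge\sqrt n$ and that the ratio is at least $1/\rho$. The opposite change is symmetric.

Skipping a phase removes at most two changes and adds none. So the number of changes lies between $N_{i^*}-2Q$ and $N_{i^*}$. Since $N=O(\log n)$, we obtain on $\mathcal G$
$$\Big|\frac T{en}-\ln n-N_{i^*}\ln\rho\Big|=O(1+|\xi_T|+Q+\Sigma).$$
If $N_{i^*}=0$, there are no such changes, and the terms $Q$ and $\Sigma$ are absent. The claim follows from (7) and Lemma 11. ∎

### 4.3 Choosing the Parameters

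*Proof of Theorem 5.* Let $m:=2$, and let $R$ be a constant with $C_4R^{-1/10}\le(\ln\rho)/1000$. Put
$$N:=\Big\lfloor\frac{\ln(S/2)}{2\ln R}\Big\rfloor=\Theta(\log D),\qquad N_1:=0,\qquad N_2:=N-1 .$$
We apply Markov's inequality to Proposition 8. Colour 1 gives
$$\Pr\Big(\frac T{en}\le\ln n+500C_4\Big)\ge\frac12-\frac1{500}-o(1).$$
Colour 2, with an allowed deviation of $(N/2)\ln\rho$, gives
$$\Pr\Big(\frac T{en}\ge\ln n+\Big(\frac N2-1\Big)\ln\rho\Big)\ge\frac12-\frac1{500}-o(1).$$
Both bounds exceed $0.49$ if $D_0$ is large enough. ∎

*Proof of Theorem 7.* Since $s_n\to\infty$, Theorem 1 shows that (i) implies (ii).

For the converse, first let $\mu$ be uniform on a finite multiset $\{x_1,\dots,x_m\}\subseteq[0,\infty)$. For large $n$, choose
$$N_i:=\Big\lfloor\frac{x_is_n}{e\ln\rho}\Big\rfloor,\qquad N:=2+\max_iN_i,\qquad R:=\big\lfloor(S/m)^{1/(2N)}\big\rfloor .$$
For fixed $\mu$, we have $N=O(s_n)=o(\log S)$, so $R\to\infty$. The error bound in Proposition 8 is therefore $o(s_n)$. Hence $(T-en\ln n)/(ns_n)-x_{i^*}$ tends to $0$ in probability, and the limit law is $\mu$.

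A general $\mu$ on $[0,\infty)$ is a weak limit of such distributions $\mu_1,\mu_2,\dots$. Choose $n_1<n_2<\dots$ so that, for all $n\ge n_l$, the construction for $\mu_l$ gives a law within Lévy distance $1/l$ of $\mu_l$. Using that construction for $n_l\le n<n_{l+1}$ yields convergence to $\mu$. ∎

## 5 Conclusions

For the (1+1) EA with mutation rate $1/n$, the $O(n)$ window that Lehre and Witt established for linear functions extends to all strictly monotone functions of bounded average interaction degree. It fails as soon as the degree bound $D$ tends to infinity, however slowly, and it already fails for quadratic functions. Up to $D=n^{1/5}$, the worst-case width is $\Theta(n\log D)$.

We have not optimized the constants, and those in the upper and lower bounds are far apart. Our examples have a few variables of very high degree, and their coefficients have $O(\log n\log D)$ bits. We do not know whether the same fluctuations can occur with *maximum* degree $D$ or with polynomially bounded integer coefficients. It would also be interesting to find the largest leading constant of the expected optimization time on monotone quadratic functions, which by Corollary 6 exceeds $e$.
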